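# Lower bounds and the best learning exponent for $l^q$-coefficient regularized moving least-square regression with bounded windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast moving least-square regression with an $l^q$-coefficient regularizer, $1\le q\le2$, can learn when its window is bounded and its parameters are chosen in advance. Let $r\in[\frac12,2]$ be the regularity of the target. Let the dimension exponent $\tau$ of the input distribution be an integer below the ambient dimension, and let the capacity exponent satisfy $p\le2\tau/(\tau+2)$. We prove that the best exponent guaranteed for all weight functions of Hölder smoothness $s$ is
$$\theta^*=1-\frac1{4r/p+\min\{1,2s/\tau\}}.$$
It is attained by $q=2$. When $s<\tau/2$, it is below the minimax exponent $4r/(4r+p)$, and every $q<2$ has a strictly smaller worst-case exponent. For local windows and sufficiently small $p$, the Epanechnikov weight also misses the minimax exponent in dimension at least 6, as does the tricube weight in dimension at least 10.

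**MSC:** 68T05; 68Q32; 62G08

**Keywords:** Moving least-square method; Coefficient regularization; Weight function; Lower bound; Learning rate

## 1 Introduction

The moving least-square (MLS) method reconstructs a function from scattered data by solving a separate weighted problem at each point [1]. It was analyzed as a learning algorithm with finite-dimensional hypothesis spaces in [2]; see [3] for recent work on polynomial MLS with random samples. Tong and Wu [4] posed the local problems in a reproducing kernel Hilbert space with a norm penalty. The same estimator appears in locally smoothed Gaussian process regression [5]. Guo and Ye [6] replaced the norm by an $l^q$-penalty on the coefficients, and their algorithm is our subject.

Let $X\subset\mathbb R^n$ be compact. Let $\rho$ be a probability measure on $X\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$, and let $\mathbf z=\{(x_k,y_k)\}_{k=1}^m$ be an independent sample from $\rho$. Given a Mercer kernel $K$ with Hilbert space $\mathcal H_K$, write $K_x=K(x,\cdot)$. The estimator is
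$$f_{\mathbf z,\eta}(x)=f_{\mathbf z,\sigma,\eta,x}(x),\qquad f_{\mathbf z,\sigma,\eta,x}=\sum_{k=1}^m\alpha_kK_{x_k},$$
where $\alpha=\alpha(x)$ minimizes
$$\frac1m\sum_{k=1}^m\phi\Big(\frac{x-x_k}\sigma\Big)\Big(\sum_{j=1}^m\alpha_jK(x_j,x_k)-y_k\Big)^2+\eta\sum_{k=1}^m|\alpha_k|^q.\tag{1.1}$$
Here $\sigma$ is the window width. The *weight* $\phi$ satisfies $0\le\phi\le1$ and $\inf_{|u|\le1}\phi(u)>0$.

For Hölder continuous weights and $r\ge\frac12$, the squared error bound of [6] has the order
$$m^{-\frac{2q}{(2p+2q+3pq)(1+\tau)}}.\tag{1.2}$$
As $p\to0$ this approaches the rate $m^{-1/(1+\tau)}$ of [4]; see [6, Remark 2.1], where a faster rate is stated under an additional norming condition. Global kernel methods reach the minimax rate $m^{-4r/(4r+p)}$ [7, 8]. Optimal rates are also known for global $l^2$-coefficient regularization [9] and for kernel regression on a fixed partition [10]. We know of no earlier lower bound separating (1.1) from the minimax rate.

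We show that (1.2) can be greatly improved, but in general not up to the minimax rate. The obstruction is that each local fit is evaluated at a single point, and its error can be concentrated at that point. With $N$ effective features, this can multiply the squared bias by $N^{1-2s/\tau}$. For $q=2$ and weights bounded below on the data, this factor is the worst possible.

The threshold "smoothness equal to half the dimension" is classical for integral operators and Schur multipliers. Our upper bound adapts the piecewise polynomial method of Birman and Solomyak [11] and uses the integral operator technique of [7, 9, 12]. Our examples use Fourier matrices, which are classical extremal Schur multipliers [13].

Section 2 states the results. Section 3 collects the error estimates, and Sect. 4 deduces the theorems from them. Section 5 discusses their scope.

## 2 Main result

Let $L_Kf=\int_XK_xf(x)\,d\rho_X(x)$, and let $B_1$ be the unit ball of $\mathcal H_K$. We denote by $\mathcal N_2(B_1,\varepsilon)$ its covering number in the normalized $l^2$-metric, maximized over all finite sequences of points.

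**Definition 2.1** Fix $n$, $r\ge\frac12$, $0<p<2$ and $\tau,c_p,c_\tau>0$. The class $\mathcal P$ consists of the triples $(X,K,\rho)$ with $\operatorname{diam}X\le1$, $K(x,x)\le1$ and
$$f_\rho=L_K^ru\quad\text{for some }\|u\|_{\rho_X}\le1,\tag{2.1}$$
$$\log\mathcal N_2(B_1,\varepsilon)\le c_p\varepsilon^{-p},\qquad\varepsilon>0,\tag{2.2}$$
$$\rho_X(B(x,t))\ge c_\tau t^\tau,\qquad x\in X,\ 0<t\le1,\tag{2.3}$$
$$|f(x)-f(x')|\le\|f\|_K|x-x'|,\qquad f\in\mathcal H_K.\tag{2.4}$$

These are normalized forms of the hypotheses of [6], with one correction. The Lipschitz condition there omits the factor $\|f\|_K$, which, read literally, allows only constant functions in $\mathcal H_K$. Since $r\ge\frac12$, (2.4) also applies to $f_\rho$.

Let $\pi_1$ be the projection onto $[-1,1]$ and put
$$\mathcal R_m=\mathcal R_m(\phi,q,\sigma,\eta)=\sup_{\mathcal P}\ \mathbb E\|\pi_1(f_{\mathbf z,\eta})-f_\rho\|_{\rho_X}^2.$$
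A confidence bound proportional to $\log(2/\delta)$, as in [6], integrates to a bound in expectation. Our lower bounds therefore restrict such bounds too. They hold for every measurable choice of minimizers.

A function belongs to $C^s$ if its derivatives of order at most $k=\lceil s\rceil-1$ are bounded and those of order $k$ are Hölder continuous with exponent $s-k$. Constants $c,C$, including those in $\lesssim$ and $\asymp$, do not depend on $m,q,\sigma,\eta$ or the triple unless stated otherwise. In all lower bounds, $c_\tau$ is assumed sufficiently small in terms of $\phi$ and $\tau$. Set
$$a=\frac{4r}p,\qquad\vartheta=\frac{4r}{4r+\tau},\qquad\beta_*=\Big(1-\frac{2s}\tau\Big)_+,$$
$$\theta_q(\beta)=\frac{a-\beta}{1+a-\beta+\beta p(2-q)/(4q)},\qquad\Theta_q(\beta)=\max\{\theta_q(\beta),\vartheta\}.$$
Thus $\theta^*=\theta_2(\beta_*)$.

**Theorem 2.1** *Let $\frac12\le r\le2$ and let $\phi\in C^s$ be a weight, $s>0$. Fix $\sigma$ with $\inf_{|u|\le1/\sigma}\phi(u)>0$, for example $\sigma=1$. With $\eta=m^{1-4(1-\theta^*)/p}$ and $m\ge2$,*
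$$\mathcal R_m(\phi,2,\sigma,\eta)\le C_\sigma m^{-\theta^*}.$$
*If $2s=\tau$, the bound has an additional factor $\log^2m$.*

**Theorem 2.2** *Let $\tau\in\mathbb N$, $n\ge\tau+1$ and $p\le2\tau/(\tau+2)$. For each noninteger $s>0$ there is a compactly supported radial weight $\phi_s\in C^s$, radially nonincreasing if $s>1$, such that*
$$\mathcal R_m(\phi_s,q,\sigma,\eta)\ge c\,m^{-\Theta_q(\beta_*)}$$
*for all $m\ge1$, $1\le q\le2$, $0<\sigma\le1$ and $\eta>0$.*

**Corollary 2.1** *Let $\tau,n,p$ be as in Theorem 2.2, $\frac12\le r\le2$ and $s>0$. With the first infimum taken over weights,*
$$\inf_{\phi\in C^s}\ \liminf_{m\to\infty}\ \frac{-\log\inf_{1\le q\le2,\ 0<\sigma\le1,\ \eta>0}\mathcal R_m(\phi,q,\sigma,\eta)}{\log m}=\theta^*.$$

**Remark 2.1** The restriction on $p$ gives $a\ge1+4r/\tau$, so $\theta_2(\beta)>\vartheta\ge2/(2+\tau)$ for $0\le\beta<1$. Hence $\theta^*$ exceeds the exponent in (1.2), and $\Theta_q(\beta)\le\theta_2(\beta)$. The last inequality is strict when $q<2$ and $\beta>0$. Also, $\theta^*\to1$ as $p\to0$, without a norming condition.

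For example, take Lipschitz weights, $\tau=4$, $p=1$ and $r=\frac12$. The exponent in (1.2) is at most $1/15$. The best possible exponent is $3/5$, while the minimax exponent is $2/3$. With $q=1$ one cannot guarantee more than $4/7$.

The loss also occurs for the weights used in practice. We scale their support to have radius 2.

**Theorem 2.3** *Let $\phi(u)=\psi(|u|^2)$ be a weight with $\psi=0$ on $[4,\infty)$ and $\psi(v)=(4-v)^\nu g(v)$ on $[2,4)$, where $\nu\ge0$ and $g$ is smooth and positive on $[2,4]$. Let $\tau>2\nu+3$ be an integer, $n\ge\tau$ and $p\le2(\tau-1)/(\tau+1)$. Then, for all $m\ge1$, $1\le q\le2$, $0<\sigma\le\frac15$ and $\eta>0$,*
$$\mathcal R_m(\phi,q,\sigma,\eta)\ge c\,m^{-\Theta_q(\beta)},\qquad\beta=1-\frac{2\nu+2}{\tau-1}>0.$$

**Remark 2.2** The Epanechnikov weight has $\nu=1$ and the tricube weight has $\nu=3$. They miss the minimax exponent for $\tau\ge6$ and $\tau\ge10$, respectively, under these hypotheses. In contrast, Theorem 2.1 shows that the Gaussian weight attains it in every dimension, with $q=2$, $\frac12\le r\le2$ and any fixed $\sigma$.

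The exponents cannot be improved by allowing the constants to depend on the individual problem.

**Corollary 2.2** *In Theorem 2.2 or 2.3, increase the lower bound on $n$ by one, and let $\beta$ be the value appearing in that theorem. For each deterministic sequence $(q_m,\sigma_m,\eta_m)$ in the stated range, there is a single triple $(X,K,\rho)$ whose expected squared error is at least $m^{-\theta_2(\beta)-o(1)}$ along a subsequence. With suitable constants, it satisfies (2.1), (2.2), (2.4), and (2.3) for every exponent $\tau'>\tau$.*

## 3 Error analysis

The propositions of this section are proved in the appendices. We begin with the property of the weight that drives both lower bounds.

**Definition 3.1** Let $\phi(u)=\psi(|u|^2)$ be a weight vanishing for $|u|\ge2$. Let $I\subset(0,\infty)$ be a compact interval and $e\in\{0,1\}$. We say that $\phi$ *oscillates with type $(s,e)$ on $I$* if there is $w_0\in(0,1]$ with the following property. For every $\gamma>0$ there are $y_0,c,c'>0$ such that each sufficiently large $\omega\in\{2^k\}$ admits probability measures $P_\pm$ on $I$ and a phase $\varphi$ with
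$$P_\pm([v-t,v+t])\ge ct^e,\qquad v\in\operatorname{supp}P_\pm,\ 0<t\le1,\tag{3.1}$$
$$\int\psi(v+y)\,dP_\pm(v)=w(y)\pm\epsilon\big(\cos(\omega y+\varphi)+E(y)\big),\qquad|y|\le y_0.\tag{3.2}$$
Here $\epsilon=c'\omega^{-s}$, $w(y)\ge w_0$, $|w(y)-w(0)|\le\gamma$ and $|E(y)|\le\gamma$.

**Proposition 3.1** *For noninteger $s>0$, there is a radial weight $\phi_s\in C^s$, nonincreasing if $s>1$, that oscillates with type $(s,0)$ on $[\frac1{16},\frac14]$. Every weight in Theorem 2.3 oscillates with type $(\nu+1,1)$ on $[3,5]$.*

In the next two propositions, $\phi$ oscillates with type $(s,e)$ on $I$, and
$$d=\tau-e\in\mathbb N,\quad n\ge d+1,\quad p\le\frac{2d}{d+2},\quad D=2\sqrt{\max I}\ge1,\quad0<\sigma\le\frac1D.$$
Let $k_0$ be the largest integer with $\sigma(D+(D+2)(k_0-1)\sqrt\tau)\le1$. With a small constant $c_1$, define
$$T=k_0^\tau\asymp\sigma^{-\tau},\quad m_1=\frac mT,\quad\lambda=T\eta m^{1-q},\quad\iota=q+r(2-q),\quad\mu(N)=c_1\sigma^2N^{-2/p}.$$
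The main estimate measures the error caused by moving the window.

**Proposition 3.2** *There are $C_0$ and a set $\mathcal S$ of integers meeting $[N_*/C_0,N_*]$ for every $N_*\ge C_0$, with the following property. If $N\in\mathcal S$, $0<\mu\le\mu(N)$, $\lambda=\frac{w_0}2\mu^\iota$ and $m_1\ge CN^{1+2s/d}\log N$, then*
$$\mathcal R_m\gtrsim\mu^{2r}N^{1-2s/d}.$$

We also need lower bounds for the ordinary sample and approximation errors.

**Proposition 3.3**

(a) *If $N=l^d$ with $l\in\mathbb N$, $m_1\ge CN$ and $\lambda\le c\,\mu(N)^q(N/m_1)^{1-q/2}$, then $\mathcal R_m\gtrsim N/m_1$.*

(b) *If $0<\mu\le\mu(1)$, $m_1\ge C$ and $\lambda\ge\frac{w_0}2\mu^\iota$, then $\mathcal R_m\gtrsim\mu^{2r}$.*

(c) *In every case, $\mathcal R_m\gtrsim\min\{1,1/m_1\}$.*

For the upper bound, the following inequality passes from the local fits to their values at the moving point. It takes the place of [6, Proposition 3.1].

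**Proposition 3.4** *Assume (2.3), and let $\Omega\supset X$ be open and convex. Let $N\ge2$, and let $\mathcal E$ be a Banach space of continuous functions on $X$ with*
$$\|f\|_{\rho_X}\lesssim\|f\|_{\mathcal E},\qquad|f(x)|\le\ell(x)\|f\|_{\mathcal E},\qquad\int\ell^2d\rho_X\lesssim N.\tag{3.3}$$
*Then every map $x\mapsto b_x$ in $C^s(\Omega;\mathcal E)$ satisfies*
$$\int|b_x(x)|^2d\rho_X(x)\lesssim N^{\beta_*}\|b\|_{C^s(\Omega;\mathcal E)}^2,$$
*with an additional factor $\log^2N$ if $2s=\tau$.*

**Proposition 3.5** *In the setting of Theorem 2.1, put $N=m^{1-\theta^*}$ and $t=N^{-2/p}$. For inputs $\mathbf x=(x_k)$ outside a set of probability $O(1/m)$, there are $\Omega$ and $\mathcal E$ as above and a decomposition $f_{\mathbf z,\sigma,\eta,x}-f_\rho=b_x+\zeta_x$ with*
$$\|b\|_{C^s(\Omega;\mathcal E)}\le C_\sigma t^r,\qquad\mathbb E\Big(\int|\zeta_x(x)|^2d\rho_X(x)\,\Big|\,\mathbf x\Big)\le C_\sigma\frac Nm.$$

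## 4 Proof of the main result

*Proof of Theorem 2.1* We may assume that $m$ is large. The projection does not increase the error and bounds its square by 4. Propositions 3.4 and 3.5 give
$$\mathcal R_m\le C_\sigma(t^{2r}N^{\beta_*}+N/m),$$
with the stated logarithm if $2s=\tau$. Since $m=N^{1+a-\beta_*}$, both terms equal $m^{-\theta^*}$. □

*Proof of Theorems 2.2 and 2.3* Let $(s,e)$ be the type given by Proposition 3.1. Put
$$\beta=(1-2s/d)_+,\qquad\beta'=\frac{\beta p(2-q)}{4q},\qquad M=m_1\sigma^{4r}\asymp m\sigma^{\tau+4r}.$$
If $M$ is bounded by a constant, then $\sigma\lesssim m^{-1/(\tau+4r)}$ and $m_1\lesssim m^\vartheta$. Proposition 3.3(c) gives $\mathcal R_m\gtrsim m^{-\vartheta}$, which suffices.

Assume now that $M$ exceeds a sufficiently large constant. Define
$$N_0=M^{1/(1+a-\beta+\beta')},\qquad N_1=N_0^{1+\beta'},\qquad\Delta=\sigma^{4r}N_0^{\beta-a}=\sigma^{4r}M^{-\theta_q(\beta)}.$$
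Since $2q\beta'/p=\beta(1-q/2)$, substitution gives
$$N_1/m_1=\Delta,\qquad\mu(N_1)^q\Delta^{1-q/2}\asymp\mu(N_0)^\iota.\tag{4.1}$$
We claim that $\mathcal R_m\gtrsim\Delta$ for every $\eta$.

Suppose first that $\lambda\le c_2\mu(N_0)^\iota$, where $c_2$ is small. Choose $N=l^d\asymp N_1$. By (4.1) and the smallness of $\Delta$, Proposition 3.3(a) applies and proves the claim.

Otherwise define $\mu$ and $N_*>0$ by $\lambda=\frac{w_0}2\mu^\iota$ and $\mu=\mu(N_*)$. Then $N_*\lesssim N_0$. If $\beta=0$ or $N_*<C_0$, apply Proposition 3.3(b) to $\min\{\mu,\mu(1)\}$. It gives $\mathcal R_m\gtrsim\mu(N_0)^{2r}\asymp\Delta$ in the first case and $\mathcal R_m\gtrsim\sigma^{4r}\ge\Delta$ in the second.

In the remaining case choose $N\in\mathcal S\cap[N_*/C_0,N_*]$. Since $a>1$ and $N_0$ is large,
$$m_1\ge M\ge N_0^{1+a-\beta}\ge CN^{2-\beta}\log N.$$
Proposition 3.2 gives $\mathcal R_m\gtrsim\sigma^{4r}N_*^{\beta-a}\gtrsim\Delta$. This proves the claim.

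For any $\Theta\ge\theta_q(\beta)$ in $(0,1)$ we obtain
$$\mathcal R_m\gtrsim\sigma^{4r}M^{-\Theta}\asymp m^{-\Theta}\sigma^{4r-(\tau+4r)\Theta}.\tag{4.2}$$
For $\Theta=\Theta_q(\beta)\ge\vartheta$ the exponent of $\sigma$ is nonpositive. As $\sigma\le1$, both theorems follow. □

*Proof of Corollary 2.1* For noninteger $s$, combine Theorems 2.1 and 2.2 with Remark 2.1. For integer $s$, use $\phi_{s'}\in C^s$ and let $s'\downarrow s$. One value of $c_\tau$ suffices, because $J$ and $y_0$ in Appendix 1 can be chosen uniformly for $s<s'\le s+\frac12$. □

*Proof of Corollary 2.2* Suppose that each of $m$ observations is retained independently with probability $\varpi$, and that (1.1) is normalized by $m'=\varpi m$. Propositions 3.2 and 3.3, and hence both lower bounds, remain valid with $m'$ in place of $m$. Indeed, their concentration and relative entropy estimates depend on the sample size only through expected counts.

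For large $m$ put $\varpi=1/\log m$, $h=e^{-\sqrt{\log m}}$ and $\varsigma=(\varpi h^2)^r$. Let $(X_m,K_m,\rho_m)$ be the example for $m'$, $q_m$, $\sigma_m$ and
$$\eta'=\eta_m\varpi^{-1}h^{-2q_m}\varsigma^{q_m-2}.$$
All $X_m$ can be placed in the unit ball. By compactness in the Hausdorff metric, choose $m_k$ so that $d_H(X_{m_k},X_{m_l})\le2^{-k}$ for $l\ge k$, and so that the corresponding $\varpi_k,h_k$ are at most $2^{-k-2}$.

Using the additional coordinate, place an *active* copy of $X_{m_k}$ at height $2^{-k}+h_k$ and an *inert* copy at height $2^{-k}$. Let $X$ be the closure of their union. The active copy has mass $\varpi_k$, kernel $h_k^2K_{m_k}$, and labels multiplied by $\varsigma_k$. The inert copies share the remaining mass in proportion to $k^{-2}$. Each copy carries its original marginal, scaled to its mass. All other labels and kernel values are zero.

On an active copy, $L_K=\varpi_kh_k^2L_{K_{m_k}}$, which gives (2.1). Covering the blocks separately gives (2.2) with constant $c_p\sum h_k^p$. Each active copy is at distance at least $h_k$ from the rest of $X$, so (2.4) holds with constant 2.

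Consider a ball of radius $t\le1$ centered in a copy with index $l$, where $l=\infty$ denotes height zero. If $t\ge2^{2-l}$, the inert copy with $2^{2-k}\le t<2^{3-k}$ contributes mass $\gtrsim k^{-2}t^\tau$. For smaller $t$, the inert copy $l$ contributes $\gtrsim l^{-2}t^\tau$, unless the center is active and $t<2h_l$. In that case the active copy contributes $\gtrsim\varpi_lt^\tau$. The mass is always $\gtrsim t^\tau/\log^2(2/t)$, which gives (2.3) for each $\tau'>\tau$.

Finally, (1.1) separates over the blocks. For $m=m_k$, the substitution $\alpha=\varsigma_kh_k^{-2}\alpha'$ turns the $k$th active block into the thinned problem with parameter $\eta'$. For $|f'|\le1$ we have $|\pi_1(\varsigma f)-\varsigma f'|\ge\varsigma|\pi_1(f)-f'|$. The error is therefore at least $c\varpi_k\varsigma_k^2(\varpi_km_k)^{-\theta_2(\beta)}=m_k^{-\theta_2(\beta)-o(1)}$. □

## 5 Conclusion and further discussion

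In the range of Corollary 2.1, the exponent of [6] can be raised to $\theta^*$ in expectation, and no further. For the weights in our lower bounds, (4.2) with $\Theta=\theta_2(\beta)$, together with the case of bounded $M$, shows that polynomially shrinking windows give an exponent strictly below $\theta_2(\beta)$.

The bound on $\sigma$ matters, since (1.1) approaches the global scheme as $\sigma\to\infty$. Our examples depend on the prescribed parameters, so the lower bounds do not cover parameters selected from the data or tailored to the kernel. We do not claim that the exponents for a fixed $q<2$, or those of Theorem 2.3, are sharp. Determining them is a natural next question.

## Appendix 1: Construction of the examples

*Proof of Proposition 3.1* Let $\chi_0$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. Define $\phi_s(u)=\psi(|u|^2)$ by
$$\psi(v)=\chi_0(v)\Big(\frac34-\frac v{16}+\varepsilon_0\sum_{k\ge0}2^{-ks}\cos(2^kv)\Big).$$
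The Weierstrass series belongs to $C^s$ for noninteger $s$. For small $\varepsilon_0>0$, the bracket lies in $[\frac14,1]$ on $[0,4]$, and it decreases there if $s>1$.

For an integer $J>s$, let
$$P_\pm=2^{1-2J}\sum_{|j|\le J,\ (-1)^j=\pm1}\binom{2J}{J+j}\delta_{1/8+j\pi/\omega}.$$
These probability measures satisfy (3.1) with $e=0$. Their difference annihilates affine functions, and
$$\frac12\int e^{\mathrm i\xi v}\,d(P_+-P_-)(v)=e^{\mathrm i\xi/8}\sin^{2J}\frac{\pi\xi}{2\omega}.$$
The sine factor equals 1 at $\xi=\omega$ and vanishes at all higher dyadic frequencies. Thus (3.2) holds with $\epsilon=\varepsilon_0\omega^{-s}$, $\varphi=\omega/8$ and
$$|E(y)|\le\sum_{j\ge1}2^{js}\sin^{2J}(2^{-j-1}\pi).$$
This sum tends to zero as $J\to\infty$. The function $w(y)=\frac12\int\psi(v+y)\,d(P_++P_-)$ is at least $w_0=\frac14$ for $|y|\le\frac1{16}$. Uniform continuity of $\psi$ gives $|w(y)-w(0)|\le\gamma$ when $y_0$ is small.

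Now let $\psi$ be as in Theorem 2.3. Take an even smooth cutoff $0\le\chi\le1$, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. Let $P_\pm$ have densities
$$\tfrac12\pm\tfrac14\chi(v-4)\sin(\omega(v-4)),\qquad3\le v\le5.$$
They satisfy (3.1) with $e=1$. For $|y|\le\frac14$, the function $w(y)=\frac12\int_{3+y}^4\psi$ is Lipschitz and bounded below by a positive constant. The term following $\pm$ in (3.2) equals
$$-\frac14\operatorname{Im}\Big(e^{\mathrm i\omega y}\int_0^\infty u^\nu g(4-u)\chi(u+y)e^{\mathrm i\omega u}\,du\Big).$$
By the endpoint expansion for Fourier integrals [14, Sect. 2.8], the integral is
$$\Gamma(\nu+1)e^{\mathrm i\pi(\nu+1)/2}g(4)\,\omega^{-\nu-1}+O(\omega^{-\nu-2}).$$
The remainder is uniform in $y$, since changing $y$ alters the amplitude by a uniformly smooth function supported in $[\frac14,\frac54]$. This proves (3.2) with $s=\nu+1$. □

All examples come from the following construction. Let $N=l^d$. Let $X_0\subset\mathbb R^{d+1}$ have diameter at most $D$ and consist of $N'\le3N$ compact *cells* at mutual distances $\gtrsim1/l$. Let $\rho_0$ give mass $1/N'$ to each cell and satisfy $\rho_0(B(x,t))\gtrsim t^\tau$ for $x\in X_0$, $t\le1$. Put
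$$X=\sigma\big(X_0+(D+2)\{0,\dots,k_0-1\}^\tau\big),$$
translating in the first $\tau$ coordinates. Let $\rho_X$ be the average of the images of $\rho_0$ on these $T$ *tiles*. A cell of $X$ means the union of the $T$ copies of a cell of $X_0$. Let $\Psi$ be constant on cells, with values in the Euclidean unit ball of dimension at most $2N$, and set
$$K(x,x')=N'\mu\langle\Psi(x),\Psi(x')\rangle,\qquad0<\mu\le\mu(N).$$

**Lemma A.1** *If $c_1$ and $c_\tau$ are small, then $\operatorname{diam}X\le1$, $K(x,x)\le1$, and (2.2)–(2.4) hold. Moreover, $\phi((x-x')/\sigma)=0$ for points in different tiles.*

*Proof* The diameter bound follows from the choice of $k_0$, and different tiles are at least $2\sigma$ apart. A ball of radius $t\le C\sigma$ centered in $X$ has mass $\gtrsim T^{-1}(t/\sigma)^\tau\asymp t^\tau$. For $C\sigma<t\le1$ it contains $\gtrsim(t/\sigma)^\tau$ whole tiles. This proves (2.3).

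Since $1/p-1/2\ge1/d$, we have $\|K_x\|_K\le\sqrt{3N\mu}\le\sqrt{3c_1}\,\sigma/l$. Different cells are at distance $\gtrsim\sigma/l$, so $K(x,x)\le1$ and (2.4) follow.

On any finite sequence of points, $B_1$ becomes an ellipsoid with at most $2N$ semiaxes $s_k$, where $\sum s_k^2\le3N\mu$. Discard the axes with $s_k\le\varepsilon/2$ and compare volumes in the remaining ones. The logarithm of the covering number is at most
$$\sum_{s_k>\varepsilon/2}\log\frac{6s_k}\varepsilon\lesssim\varepsilon^{-p}\sum_ks_k^p\lesssim N\mu^{p/2}\varepsilon^{-p}\le c_1^{p/2}\varepsilon^{-p}.$$
This proves (2.2). □

## Appendix 2: Lower estimates

*Proof of Proposition 3.2* We use Definition 3.1 with a small $\gamma$, depending only on $w_0$, to be fixed in Step 5.

*Step 1: the input space.* For each large dyadic $\omega$, let $l$ be the largest odd integer with $2\pi dl/\omega\le\min\{y_0,\min I\}$. The numbers $N=l^d$ form $\mathcal S$. Put $h=(\pi/(\omega l))^{1/2}$. Then $h\asymp1/l$ and $\epsilon\asymp N^{-s/d}$.

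For $i,j\in\{0,\dots,l-1\}^d$, take the $3N$ cells
$$A_i=\{(hi,0)\},\qquad B_{j,\pm}=\big\{\big(hj,\pm\sqrt{v-h^2|j|^2}\big):v\in\operatorname{supp}P_\pm\big\}.$$
Distribute the mass of $B_{j,\pm}$ according to $P_\pm$. All cells lie in the ball of radius $D/2$. Since $h^2|j|^2\le\frac12\min I$, they are at mutual distances $\gtrsim1/l$, and their parametrization by $(hj,v)$ is uniformly Lipschitz. Hence (3.1) gives $\rho_0(B(x,t))\gtrsim t^{d+e}$.

The squared distance from $A_i$ to the point of $B_{j,\pm}$ with parameter $v$ is $v+y_{ij}$, where
$$y_{ij}=h^2|i|^2-2h^2\,i\cdot j,\qquad|y_{ij}|\le y_0.$$
Consequently, for suitable phases $\varphi_i$,
$$H_{ij}:=\cos(\omega y_{ij}+\varphi)=\cos(\varphi_i-2\pi\,i\cdot j/l).$$
The matrix $H$ is the real part of $\sqrt N$ times a unitary matrix, so $\|H\|\le\sqrt N$. Since $l$ is odd, $\sum_jH_{ij}^2=N/2$ for $i\ne0$.

*Step 2: the kernel and the target.* Let $U=(H,-H)/\sqrt{2N}$, with rows $U_i$ and columns indexed by $b=(j,\pm)$. Then $\|U\|\le1$ and $|U_i|^2=\frac12$ for $i\ne0$. Moreover, $U$ annihilates every *even* vector, meaning one with $v_{j,+}=v_{j,-}$ for all $j$.

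Let $\Psi$ equal $U_i$ on $A_i$ and the $b$th unit vector on $B_b$. Write $f_v=\langle v,\Psi\rangle$. Then $L_Kf_v=\mu f_{v+U^{\mathsf T}Uv}$. The all-ones vector $\mathbf 1$ is even, so $f_\rho=\mu^rf_{\mathbf 1}$ satisfies (2.1) and vanishes on every $A_i$. Take $y=f_\rho(x)$. By Lemma A.1, the triple belongs to $\mathcal P$.

*Step 3: the local problem.* Fix $x\in A_i$, $i\ne0$, in any tile. Put $\bar m=m/(3N)$ and $\alpha_k=\mu^{r-1}g_k/m$. Then
$$\sum_k\alpha_kK_{x_k}=\mu^rf_v,\qquad v=\frac1{\bar m}\sum_kg_k\Psi(x_k).$$
Multiplying (1.1) by $3NT\mu^{-2r}$ gives
$$\mathcal J(g)=\sum_bW_b(v_b-1)^2+\sum_jW_j'(Uv)_j^2+\frac\Lambda{\bar m}\sum_k|g_k|^q,\qquad\Lambda=\lambda\mu^{-\iota}=\frac{w_0}2.$$
Here $W_b=\frac T{\bar m}\sum_{x_k\in B_b}\phi((x-x_k)/\sigma)$, and $W_j'$ is the corresponding sum over $A_j$. Only the tile of $x$ contributes, so (3.2) gives
$$\mathbb EW_{j,\pm}=w(y_{ij})\pm\epsilon(H_{ij}+E(y_{ij})).\tag{B.1}$$

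Let $n_b$ count the sample points in $B_b$ over all tiles. Each of $n_b/\bar m$, $W_b$ and $W_j'$ is a sum of independent variables in $[0,3N/m_1]$ with total mean at most 1. By Bernstein's inequality, the bounds
$$|n_b/\bar m-1|\le\gamma\epsilon,\qquad|W_b-\mathbb EW_b|\le\gamma\epsilon,\qquad W_j'\le2\tag{B.2}$$
hold for all $b,j$ with probability at least $1-10N\exp(-c\gamma^2\epsilon^2m_1/N)\ge\frac12$. Assume (B.2). For large $\omega$ it implies $w_0/2\le W_b\le2$ and $n_b\ge\bar m/2$. From here through (B.5), constants depend only on $w_0$.

*Step 4: expansion at a reference point.* For $w\in[w_0,1]$, the equation
$$2w(1-V)=\Lambda qV^{q-1}\tag{B.3}$$
has a unique solution $V(w)\in[\frac12,1)$. It satisfies $1-V(w)\ge\Lambda/4$, and implicit differentiation gives $|V'(w)|\le1/(2w_0)$. Define the even vectors
$$v^*_{j,\pm}=V(w(y_{ij})),\qquad\xi_b=\Lambda q(v_b^*)^{q-1}.$$
Set $g_k^0=v_b^*$ if $x_k\in B_b$, and $g_k^0=0$ otherwise. The associated vector is $v_b^0=v_b^*n_b/\bar m$. Since $Uv^*=0$,
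$$|Uv^0|\le|v^0-v^*|\le\gamma\epsilon\sqrt{2N}.$$

For arbitrary $g$, write $\delta=v-v^0$. Since $U\xi=0$,
$$\langle\xi,\delta\rangle=\frac1{\bar m}\sum_b\sum_{x_k\in B_b}\xi_b(g_k-g_k^0).$$
By convexity, the penalty at $g$ minus the penalty at $g^0$ therefore equals $\langle\xi,\delta\rangle+R(g)$ with $R(g)\ge0$.

Conversely, each $\delta\in\mathbb R^{2N}$ is realized by some $g$ with $R(g)\le C|\delta|^2$. To see this, add $\delta_b\bar m/n_b$ to $g_k^0$ on $B_b$ and use
$$|V+u|^q-V^q-qV^{q-1}u\le Cu^2,\qquad\tfrac12\le V\le1,\ u\in\mathbb R,\ 1\le q\le2.$$
This inequality follows from Taylor's formula for $|u|\le\frac14$ and from quadratic growth otherwise.

Expanding the squares in $\mathcal J$ now gives
$$\mathcal J(g)-\mathcal J(g^0)=Q(\delta)-\langle G,\delta\rangle+R(g),\qquad\frac{w_0}2|\delta|^2\le Q(\delta)\le4|\delta|^2,$$
where
$$G_b=2W_b(1-v_b^0)-\xi_b-2\big(U^{\mathsf T}\operatorname{diag}(W')Uv^0\big)_b.$$
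Insert (B.1) and (B.2). The terms $2w(y_{ij})(1-v_b^*)$ cancel $\xi_b$ by (B.3). With $\zeta=1-V(w(0))\ge w_0/8$, we have $|1-v_b^*-\zeta|\le C\gamma$. Hence
$$G=2\zeta\epsilon\sqrt{2N}\,U_i+G',\qquad|G'|\le C\gamma\epsilon\sqrt N.\tag{B.4}$$

*Step 5: the value at the moving point.* Let $\hat g$ be any minimizer, with associated vector $\hat\delta$. Comparing with the coefficients above for $\delta=cG$ gives $\mathcal J(\hat g)-\mathcal J(g^0)\le-c'|G|^2$. Since $R\ge0$,
$$\langle G,\hat\delta\rangle\ge c'|G|^2+\frac{w_0}2|\hat\delta|^2.$$
In particular, $|\hat\delta|\le2|G|/w_0$. For small $\gamma$, (B.4) gives $|G|\asymp\epsilon\sqrt N$ and
$$2\zeta\epsilon\sqrt{2N}\langle U_i,\hat\delta\rangle\ge c'|G|^2-|G'||\hat\delta|\ge(c-C\gamma)\epsilon^2N.$$
Since $|Uv^0|\le\gamma\epsilon\sqrt{2N}$, we can fix $\gamma$ so that
$$f_{\mathbf z,\eta}(x)=\mu^r\langle U_i,v^0+\hat\delta\rangle\ge c\mu^r\epsilon\sqrt N.\tag{B.5}$$
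As $\mu^r\epsilon\sqrt N\le1$, this lower bound survives the projection. It holds with probability at least $\frac12$ at each $x$ in a set of mass $(N-1)/(3N)$ on which $f_\rho=0$. Fubini's theorem gives $\mathcal R_m\gtrsim\mu^{2r}\epsilon^2N\asymp\mu^{2r}N^{1-2s/d}$. □

*Proof of Proposition 3.3* In Lemma A.1 take $X_0=\frac D{l\sqrt d}\{0,\dots,l-1\}^d$, with its $N$ points as cells and orthonormal values of $\Psi$. Then (1.1) separates over the cells.

Fix $x\in X$. Let $n_x$ be the number of observations at $x$, let $\bar y$ be their mean label, and let $n'$ count the observations in the whole cell of $x$. Equal coefficients minimize the penalty for a given sum. Thus $f_{\mathbf z,\eta}(x)$ minimizes
$$\phi(0)\frac{Nn_x}{m_1}(v-\bar y)^2+\lambda\mu^{-q}\Big(\frac{Nn'}m\Big)^{1-q}|v|^q.$$
If $m_1\ge CN$, both $Nn_x/m_1$ and $Nn'/m$ lie in $[\frac12,2]$ with probability at least $\frac12$. On this event, for $\bar y\ne0$,
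$$f_{\mathbf z,\eta}(x)=\bar y\,\kappa(u),\qquad u\asymp\lambda\mu^{-q}|\bar y|^{q-2},$$
where $\kappa(u)\in[0,1]$ minimizes $(v-1)^2+u|v|^q$. Comparison with $v=1$ gives $(1-\kappa)^2\le u$. If $\kappa\ge\frac12$, differentiation gives $2(1-\kappa)=uq\kappa^{q-1}\ge u/2$.

(a) Take $\mu=\mu(N)$ and independent symmetric labels $\pm1$, so that $f_\rho=0$. Given the inputs, the Paley–Zygmund inequality gives $|\bar y|\ge\frac12n_x^{-1/2}$ with probability at least $3/16$. The hypothesis on $\lambda$ then implies $u\le\frac14$. Hence $|f_{\mathbf z,\eta}(x)|\ge|\bar y|/2\gtrsim\sqrt{N/m_1}$.

(b) Take $N=1$ and $y\equiv\mu^r$. Then $u\asymp\lambda\mu^{-\iota}\gtrsim1$, so the error $\mu^r(1-\kappa(u))$ is $\gtrsim\mu^r$.

In both cases the projection has no effect, and integration over $x$ proves the assertion.

(c) Take $N=1$ and $K\equiv c_1$. Condition (2.4) is trivial, and (2.2) holds as before. Consider labels $\pm1$ with constant mean $f_0$ or $-f_0$, where $f_0=c\min\{1,m_1^{-1/2}\}$. For small $c$, both models satisfy (2.1).

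The estimate at $x$ depends only on the inputs and on the labels observed at $x$. The relative entropy between the two laws of these data is at most $Cm_1f_0^2$. By Pinsker's inequality, their total variation distance is at most $\frac12$ for small $c$. The sum of the two mean squared errors at $x$ is therefore at least $f_0^2$. Integration over $x$ completes the proof. □

## Appendix 3: Upper estimates

*Proof of Proposition 3.4* Assume $\|b\|_{C^s}=1$. By (2.3) and bounded overlap of balls, at most $C2^{j\tau}$ half-open dyadic cubes of side $2^{-j}$ meet $X$. For each such cube $Q$, choose $x_Q\in Q\cap X$. Let $P_Q$ be the $\mathcal E$-valued Taylor polynomial of $b$ at $x_Q$ of degree $\lceil s\rceil-1$. Set $h_j(x)=(P_Q(x))(x)$ for $x\in Q\cap X$, and $h_{-1}=0$.

Let $Q'$ be the parent of $Q$, with $P_{Q'}=0$ when $j=0$. Taylor's theorem gives
$$P_Q(x)-P_{Q'}(x)=\sum_{|\alpha|<s}(x-x_Q)^\alpha v_{Q,\alpha},\qquad\|v_{Q,\alpha}\|_{\mathcal E}\lesssim2^{-j(s-|\alpha|)}.$$
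The first inequality of (3.3) yields $\int_Q|h_j-h_{j-1}|^2d\rho_X\lesssim2^{-2js}$. The second yields $|b_x(x)-h_J(x)|\lesssim2^{-Js}\ell(x)$. Summing over cubes and levels,
$$\Big(\int|b_x(x)|^2d\rho_X\Big)^{1/2}\lesssim\sum_{j=0}^J2^{j(\tau/2-s)}+2^{-Js}\sqrt N.$$
Choosing $2^{J\tau}\asymp N$ proves the result. □

*Proof of Proposition 3.5* Constants in this proof may depend on $\sigma$. Give $\mathbb R^m$ the inner product $\frac1m\sum u_kv_k$. Let $Sf=(f(x_k))_k$ and put
$$L_{\mathbf x}=S^*S,\qquad G=SS^*,\qquad A=L_{\mathbf x}+t.$$
We regard $L_K$ as an operator on $\mathcal H_K$.

*Step 1: the space $\mathcal E$.* We use two concentration inequalities. If $\|L_K\|\ge t$ and $u\ge1$, the operator Bernstein inequality [12, Lemma 17] gives, with probability at least $1-2e^{-u}$,
$$\|(L_K+t)^{-1/2}(L_K-L_{\mathbf x})(L_K+t)^{-1/2}\|\le\tfrac43v+\sqrt{2v},\qquad v=\frac{u\log(4e/t)}{mt}.$$
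Hoeffding's inequality in the Hilbert–Schmidt norm [15] gives $\mathbb P(\|L_K-L_{\mathbf x}\|>u)\le2e^{-mu^2/8}$.

Now $mt\ge mt^{2r}=N^{1-\beta_*}$ is a positive power of $m$. Hence, outside a set of probability $O(1/m)$,
$$L_K+t\le2A,\qquad\|L_K-L_{\mathbf x}\|\le t^r.\tag{C.1}$$
The first inequality is automatic if $\|L_K\|<t$. Assume (C.1) from now on.

If $\hat\mu_j$ is the $j$th eigenvalue of $L_{\mathbf x}$, then $SB_1$ contains a $j$-dimensional ball of radius $\hat\mu_j^{1/2}$. Covering it at half that radius requires at least $2^j$ balls. Thus (2.2) gives $\hat\mu_j\lesssim j^{-2/p}$ for every sample. Letting the sample size tend to infinity gives the same bound for $L_K$. Therefore
$$\operatorname{tr}\big(L_K(L_K+t)^{-1}\big)\lesssim t^{-p/2}=N.$$
By (C.1), the space $\mathcal E=\mathcal H_K$ with norm $\|f\|_{\mathcal E}=\|A^{1/2}f\|_K$ satisfies (3.3) with $\ell(x)=\|A^{-1/2}K_x\|_K$.

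*Step 2: the regularity condition.* We claim that
$$t^2\|A^{-3/2}f_\rho\|_K\lesssim t^r.\tag{C.2}$$
Write $f_\rho=L_K^\varsigma h$ with $\varsigma=r-\frac12$ and $\|h\|_K\le1$. It suffices to show $\|A^{-3/2}L_K^\varsigma\|\lesssim t^{\varsigma-3/2}$.

By (C.1) and operator monotonicity of powers in $[0,1]$, we have $\|A^{-u}L_K^u\|\lesssim1$ for $0\le u\le\frac12$. If $r\ge1$, (C.1) also gives $\|A^{-1}L_K\|\le2$, that is, $L_K^2\le4A^2$. The same bound then holds for $0\le u\le1$. This proves the claim for $r\le\frac32$. For $\frac32<r\le2$, write
$$A^{-3/2}L_K^\varsigma=A^{-3/2}L_{\mathbf x}L_K^{\varsigma-1}+A^{-3/2}(L_K-L_{\mathbf x})L_K^{\varsigma-1}.$$
The first term has norm at most $\|A^{-1/2}L_K^{\varsigma-1}\|\lesssim t^{\varsigma-3/2}$. The second has norm at most $t^{r-3/2}\le t^{\varsigma-3/2}$.

*Step 3: dependence on the moving point.* Let $W_x=\operatorname{diag}(\phi((x-x_k)/\sigma))$. Since $\operatorname{diam}X\le1$, the assumption on $\sigma$ and continuity give $c\le W_x\le1$ on an open convex neighborhood $\Omega$ of $X$. As $\eta=mt^2$, the normal equation of (1.1) yields
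$$f_{\mathbf z,\sigma,\eta,x}=F_x\mathbf y,\qquad F_x=S^*(GW_xG+t^2)^{-1}GW_x,$$
where $\mathbf y=(y_k)$. Define
$$B=(G^2+t^2)^{1/2},\qquad M_x=B^{-1}(GW_xG+t^2)B^{-1},\qquad V=S^*B^{-1}.$$
Then $F_x=VM_x^{-1}B^{-1}GW_x$, $c\le M_x\le1$ and $\|B^{-1}G\|\le1$. Also,
$$\|V\|^2_{\mathbb R^m\to\mathcal E}\le\sup_{u\ge0}\frac{u^2+tu}{u^2+t^2}\le2.$$
The maps $W_x$ and $M_x$ have bounded $C^s$-norms with respect to the operator norm. Differentiating the inverse and using the resolvent identity gives the same bound for $M_x^{-1}$, and hence for $F_x:\mathbb R^m\to\mathcal E$.

*Step 4: the two errors.* Put $\zeta_x=F_x(\mathbf y-Sf_\rho)$ and $b_x=F_xSf_\rho-f_\rho$. The functional $v\mapsto(F_xv)(x)$ has norm $\lesssim\ell(x)$. Given the inputs, the residuals $y_k-f_\rho(x_k)$ are independent and centered, with variances at most 1. Thus $\mathbb E(\zeta_x(x)^2|\mathbf x)\lesssim\ell(x)^2/m$. Integration proves the bound for $\zeta$.

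Let $\Pi$ be the spectral projection of $L_{\mathbf x}$ onto $[t,\infty)$. Set $g=SL_{\mathbf x}^{-1}\Pi f_\rho$ and $f_1=(1-\Pi)f_\rho$, so that $f_\rho=S^*g+f_1$. The spectral theorem and (C.2) give
$$t^2\|B^{-1}g\|+\|f_1\|_{\mathcal E}\lesssim t^2\|A^{-3/2}f_\rho\|_K\lesssim t^r.$$
Finally,
$$b_x=-VM_x^{-1}(t^2B^{-1}g)+F_xSf_1-f_1,\qquad\|Sf_1\|\le\|f_1\|_{\mathcal E}.$$
Step 3 now gives $\|b\|_{C^s(\Omega;\mathcal E)}\lesssim t^r$. □
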